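# Nonpolynomiality and Uniform Approximation on the Whole Half-Line by RBF Networks of Hankel Translates: The Sharp Range of Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu>-1/2$, and let $\omega$ be a positive, continuous, monotone weight on $[0,\infty[$ with $\omega(2x)\asymp\omega(x)$. For continuous functions $u$ on $]0,\infty[$ such that $x^{-\mu-1/2}u(x)$ has a finite limit at the origin, put $\|u\|_\omega=\sup_{x>0}|u(x)|/(\min\{1,x^{\mu+1/2}\}\omega(x))$. If $\omega$ is unbounded, linear combinations of dilates and Hankel translates of such a function $\phi=O(\omega)$ approximate every $u=o(\omega)$ in this norm exactly when $\phi\notin\pi_\mu=\operatorname{span}\{x^{2n+\mu+1/2}:n\in\mathbb Z_+\}$. If $\omega$ is bounded, we exhibit a smooth $\phi=O(\omega)$ outside $\pi_\mu$ whose networks approximate no nonzero $u=o(\omega)$. More generally, we find all pairs of such weights, one bounding the activation function and the other measuring the error, for which nonpolynomiality suffices. As a consequence, for $d\ge2$, every bounded, uniformly continuous, nonconstant radial activation function yields uniform approximation of $C_0(\mathbb R^d)$ on the whole space.

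## 1. Introduction and Motivation

**1.1. RBFNNs on Unbounded Domains.** A radial basis function neural network (RBFNN) on $\mathbb R^d$ with activation function $g:[0,\infty[\to\mathbb R$ is an element of

$$\mathscr N(g)=\operatorname{span}\{x\mapsto g(r\|x-z\|):z\in\mathbb R^d,\ r>0\}.\tag{1}$$

We call $z$ a centroid and $r$ a smoothing factor. Park and Sandberg [1] obtained universal approximation for integrable kernels. For continuous $g$, the networks are dense on all compact sets precisely when $g$ is not an even polynomial. This was shown by Chen and Chen [2] for tempered $g$, and by Pinkus [3] with no growth condition. Marrero [4] carried the criterion of [2] over to networks of Hankel translates on bounded intervals. We ask how much of it survives when the error must be small on the whole unbounded domain.

Global approximation theorems usually restrict the behaviour of the activation function at infinity. Feichtinger and Gumber [5] treat Schwartz kernels with nonzero integral in a large class of Banach spaces. For ridge networks, weighted uniform norms are studied in [6, 7]; the nonpolynomiality criterion of [7] requires an activation function of smaller order than the weight. Van Nuland [8] approximates $C_0(\mathbb R^d)$ uniformly by ridge networks whose activation function is nonpolynomial but asymptotically polynomial.

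In one dimension some such restriction is needed. The networks built from $g=\cos$ are almost periodic, so they approximate no nonzero element of $C_0(\mathbb R)$. We shall see that this obstruction disappears for every Hankel order $\mu>-1/2$, and we shall locate the weights for which it returns.

**1.2. The Hankel Transformation and the Hankel Translation.** Throughout, $I=]0,\infty[$, $\mu>-1/2$, and $\kappa=\mu+1/2$. Functions are real-valued unless they are visibly complex. The symbols $O$ and $o$ refer to infinity, and $C,c$ denote positive constants. We use the notation of [4]; see [9, 10] for the operational rules recalled below.

Write $\mathcal J_\mu(s)=s^{1/2}J_\mu(s)=s^\kappa E(s)$. The function $E$ is entire and bounded on $\mathbb R$, with $E(0)=1/c_\mu$, where $c_\mu=2^\mu\Gamma(\mu+1)$. Hankel's integral for the Bessel functions [11, Section 7.2] gives

$$\mathcal J_\mu(s)=\operatorname{Re}[e^{is}A(s)],\qquad |A^{(k)}(s)|\le C_{k,\delta}\,s^{-k}\quad(s\ge\delta>0,\ k\in\mathbb Z_+),\tag{2}$$

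with $A(s)\to(2/\pi)^{1/2}e^{-i\vartheta}$ and $\vartheta=\kappa\pi/2$. In particular,

$$\mathcal J_\mu^{(k)}(s)=(2/\pi)^{1/2}\cos(s-\vartheta+k\pi/2)+o(1).\tag{3}$$

Put $e_\xi(x)=\mathcal J_\mu(\xi x)$. The Hankel transformation $(h_\mu\zeta)(x)=\int_0^\infty\zeta e_x$ is an isometry of $L^2(I)$ and an involutive automorphism of the Zemanian space $\mathscr H_\mu$. The Bessel operator $S_\mu=D^2-(4\mu^2-1)/(4x^2)$ satisfies $S_\mu e_\xi=-\xi^2e_\xi$ and $h_\mu S_\mu\zeta=-t^2h_\mu\zeta$.

Let $\mathscr C_\mu$ be the space of continuous functions $u$ on $I$ such that $x^{-\kappa}u(x)$ extends continuously to $[0,\infty[$. On this space we have the dilations $(\lambda_ru)(x)=u(rx)$ and the Hankel translations

$$(\tau_au)(x)=\int_{|x-a|}^{x+a}u(z)\,\frac{[a^2-(z-x)^2]^{\mu-1/2}[(z+x)^2-a^2]^{\mu-1/2}}{2^{3\mu-1}\pi^{1/2}\Gamma(\kappa)(xaz)^{\mu-1/2}}\,dz.\tag{4}$$

The kernel is symmetric in $x,a,z$. If $f=x^{-\kappa}u$, then

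$$x^{-\kappa}(\tau_au)(x)=c_\mu^{-1}a^\kappa(T_af)(x),\qquad (T_af)(x)=\int_0^\pi f\big(\sqrt{x^2+a^2-2xa\cos\theta}\big)\,d\nu(\theta),\tag{5}$$

where $\nu$ is the probability measure proportional to $\sin^{2\mu}\theta\,d\theta$. Moreover,

$$\lim_{x\to0+}x^{-\kappa}(\tau_au)(x)=\frac{u(a)}{c_\mu},\qquad \tau_ae_\xi=a^\kappa E(a\xi)e_\xi,\qquad \tau_a\lambda_r=r^{-\kappa}\lambda_r\tau_{ar}.\tag{6}$$

For $u\in\mathscr H'_\mu$ we write $\hat u=h'_\mu u$, so that $\langle\hat u,\zeta\rangle=\langle u,h_\mu\zeta\rangle$. Then

$$\widehat{\tau_au}=a^\kappa E(at)\,\hat u,\qquad \langle\widehat{\lambda_ru},\zeta\rangle=\langle\hat u,\lambda_r\zeta\rangle,\qquad\langle\hat e_\xi,\zeta\rangle=\zeta(\xi).\tag{7}$$

Let $\mathscr D=C_c^\infty(I)$. The *spectrum* $\operatorname{sp}u$ is the support in $I$ of the restriction of $\hat u$ to $\mathscr D$. By (7), $\operatorname{sp}\tau_au\subset\operatorname{sp}u$ and $\operatorname{sp}\lambda_ru=r\operatorname{sp}u$. The description of zero-supported distributions in [4, Theorem 5 and the end of the proof of Theorem 9] says that, for $u\in\mathscr H'_\mu$,

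$$\operatorname{sp}u=\emptyset\iff u\in\pi_\mu=\operatorname{span}\{x^{2n+\kappa}:n\in\mathbb Z_+\}.\tag{8}$$

**1.3. RBFNNs of Hankel Translates.** For $\phi\in\mathscr C_\mu$ and $R\subset I$, let

$$\mathscr S_1(\phi;R)=\operatorname{span}\{\tau_a(\lambda_r\phi):a\in I,\ r\in R\},\qquad\mathscr S_1(\phi)=\mathscr S_1(\phi;I).$$

Suppose $\phi$ defines an absolutely regular distribution in $\mathscr H'_\mu$, and let $0<c<\infty$. Marrero [4, Theorem 9] proved that $\mathscr S_1(\phi)$ is dense for the norm $\sup_{0<x\le c}|x^{-\kappa}u(x)|$ if and only if $\phi\notin\pi_\mu$. Earlier, Arteaga and Marrero [12, 13] studied the related networks of Delsarte translates with integrable kernels, in [13] by means of Wiener's Tauberian theorems. None of these results covers $c=\infty$ when $x^{-\kappa}\phi$ is merely bounded.

**1.4. Objectives.** We work in the following spaces.

**Definition 1.** A *weight* is a continuous monotone function $\omega:[0,\infty[\to I$ such that $\omega(2x)/\omega(x)$ is bounded above and away from zero. With $\ell(x)=\min\{1,x^\kappa\}$, put

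$$\|u\|_\omega=\sup_{x\in I}\frac{|u(x)|}{\ell(x)\omega(x)},\qquad X_\omega=\{u\in\mathscr C_\mu:u=O(\omega)\},\qquad X_\omega^0=\{u\in\mathscr C_\mu:u=o(\omega)\}.$$

A family $\mathscr F\subset\mathscr C_\mu$ is *$\omega$-universal* if $\inf_{v\in\mathscr F}\|u-v\|_\omega=0$ for every $u\in X^0_\omega$.

Both spaces are Banach spaces. The weight $\max\{1,x^\kappa\}$ gives the norm of [4] with $c=\infty$. Every weight admits $C$ and $M\in\mathbb N$ such that

$$\omega(rx)\le C\max\{r,1/r\}^M\omega(x),\qquad\omega(y)\le C(1+|x-y|)^M\omega(x)\qquad(r>0,\ x,y\ge0).\tag{9}$$

Our main result, Theorem 11, concerns two weights $\sigma$ and $\omega$. It states that $\mathscr S_1(\phi)$ is $\omega$-universal for *every* $\phi\in X_\sigma\setminus\pi_\mu$ in exactly two cases:

(a) $\omega$ is unbounded and $\sigma=O(\omega)$;

(b) $\omega$ is bounded, $\sigma=o(\omega)$, and $\int_1^\infty x^\kappa\omega(x)\,dx=\infty$.

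The delicate situation is $\sigma=\omega$, where the networks need not belong to the space they are to approximate. There the criterion holds for every unbounded weight, however slowly it grows, and fails for every bounded one. For ordinary RBFNNs in $\mathbb R^d$, $d\ge2$, and power weights, this dividing line becomes the decay rate $\|x\|^{-(d-1)/2}$, under a uniform continuity assumption (Theorem 13).

The positive half rests on Theorem 4. For unbounded $\omega$ and $\phi\in X_\omega$, each $e_\xi$ with $\xi\in\operatorname{sp}\phi$ is a *norm* limit of linear combinations of translates of $\phi$. Its model is Beurling's theorem [14] for bounded uniformly continuous functions on the line, where only narrow convergence is available; see also Koosis [15] and Domar [16]. Shrinking the spectrum and normalizing near a maximum are devices from that theory. The additional ingredient is Lemma 3, which upgrades the convergence. Its effect resembles the smallness of $\omega(a+x)/(\omega(a)\omega(x))$ in the work of Craw and Young [17] on weighted convolution algebras. To our knowledge, Theorems 4 and 11 are new.

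Section 2 contains the approximation results and Section 3 the counterexamples. They are combined in Section 4.

## 2. Spectral Analysis in Weighted Uniform Norms

Let $\omega$ be a weight and $u\in X_\omega$. Denote by $W(u)$ the closure in $X_\omega$ of $\operatorname{span}\{\tau_au:a\in I\}$. Observe that

$$|\langle\hat u,\zeta\rangle|\le\|u\|_\omega\int_0^\infty\ell\,\omega\,|h_\mu\zeta|\qquad(\zeta\in\mathscr H_\mu),\tag{10}$$

and that the last integral is a continuous seminorm on $\mathscr H_\mu$. For $\zeta\in\mathscr D$ define

$$(P_\zeta u)(x)=\langle\hat u,\zeta e_x\rangle=\int_0^\infty u(z)\int_0^\infty\zeta(t)\mathcal J_\mu(xt)\mathcal J_\mu(zt)\,dt\,dz.\tag{11}$$

This is the Hankel convolution of $u$ with $\eta=h_\mu(t^\kappa\zeta)$. Hence $\widehat{P_\zeta u}=\zeta\hat u$, and the symmetry of the kernel in (4) gives $P_\zeta u=\int_0^\infty\eta(a)\tau_au\,da$ pointwise. From (7) we obtain

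$$P_\theta P_\zeta=P_{\theta\zeta},\qquad\lambda_rP_\zeta=P_{\zeta(\cdot/r)}\lambda_r,\qquad\tau_aP_\zeta=P_{\zeta^a},\quad\text{where }\zeta^a(t)=t^{-\kappa}\mathcal J_\mu(at)\zeta(t).\tag{12}$$

**Lemma 2.** *Let $\omega$ be a weight.*

(i) *The operators $\lambda_r$, $\tau_a$, and $P_\zeta$ are bounded on $X_\omega$ and preserve $X_\omega^0$.*

(ii) *The map $a\mapsto\tau_au$ is norm continuous on $I$ for $u\in X_\omega$, and so is $r\mapsto\lambda_ru$ for $u\in X_\omega^0$.*

(iii) *$P_\zeta u\in W(u)$ for $u\in X_\omega$ and $\zeta\in\mathscr D$.*

*Proof.* Put $f=x^{-\kappa}u$ and $\tilde\omega(x)=\max\{1,x\}^{-\kappa}\omega(x)$, so that $\|u\|_\omega=\sup|f|/\tilde\omega$. The assertions about $\lambda_r$ follow from (9) and the uniform continuity of $f$ on compact sets.

The number $(T_af)(x)$ is an average of values $f(x+s)$ with $|s|\le a$. For such $s$, (9) gives $\tilde\omega(x+s)\le C(1+a)^{M+\kappa}\tilde\omega(x)$. Thus $\tau_a$ preserves $X_\omega^0$ and has norm at most $C(1+a)^{M+2\kappa}$.

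For $x\ge2a$, formula (4) can be rewritten as

$$(T_af)(x)=\int_{-a}^af(x+s)\,p_a(s)\Big(1+\frac sx\Big)\Big[\Big(1+\frac s{2x}\Big)^2-\frac{a^2}{4x^2}\Big]^{\mu-1/2}ds.$$

Here $p_a(s)=a^{-1}p_1(s/a)$, and $p_1\in L^1(\mathbb R)$ is a constant multiple of $(1-s^2)^{\mu-1/2}$ on $]-1,1[$ and zero elsewhere. For $a,b$ in a fixed compact subset of $I$ and all large $x$, it follows that

$$|(T_af)(x)-(T_bf)(x)|\le C\|u\|_\omega\,\tilde\omega(x)\big(\|p_a-p_b\|_{L^1}+1/x\big).$$

Now $p_b\to p_a$ in $L^1$ as $b\to a$, while (5) shows that $T_bf\to T_af$ uniformly on bounded intervals. This proves (ii).

Since $\eta$ is bounded and rapidly decreasing, $\int\eta(a)\tau_au\,da$ converges as a Bochner integral in $X_\omega$. This yields (iii) and the remaining part of (i). □

The next lemma says that translation by $a\le b$ costs no factor depending on $a$, provided the spectrum lies in a fixed compact set.

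**Lemma 3.** *Let $\omega$ be a nondecreasing weight and $\rho\in\mathscr D$. There is a constant $C$ with the following property. If $0<a\le b$, $u\in X_\omega$, $P_\rho u=u$, and*

$$|u(z)|\le\frac{\omega(\max\{z,b\})}{\omega(b)}\quad(z\in I),$$

*then*

$$|(\tau_au)(x)|\le C\,\ell(x)\,\frac{\omega(\max\{x,b\})}{\omega(b)}\quad(x\in I).$$

*Proof.* By (11) and (12), $(\tau_au)(x)=\int_0^\infty u(z)K(z)\,dz$, where

$$K(z)=\int_0^\infty t^{-\kappa}\rho(t)\,\mathcal J_\mu(at)\mathcal J_\mu(xt)\mathcal J_\mu(zt)\,dt.$$

Write $\mathcal J_\mu(yt)=\ell(y)\operatorname{Re}[e^{iyt}A(y,t)]$, with $A(y,t)=e^{-iyt}t^\kappa E(yt)$ for $y\le1$ and $A(y,t)=A(yt)$ for $y>1$. By (2), each $t$-derivative of $A(y,t)$ is bounded uniformly for $y\in I$ and $t\in\operatorname{supp}\rho$.

Thus $K(z)$ equals $\ell(a)\ell(x)\ell(z)$ times a sum of eight integrals. Their phases are $t(\pm z\pm x\pm a)$, and their amplitudes are uniformly bounded in $C^{M+2}$ and supported in $\operatorname{supp}\rho$. Integration by parts gives

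$$|K(z)|\le C\ell(x)\sum_{y\in\{\pm x\pm a\}}(1+|z-y|)^{-M-2}.$$

Let $q=\max\{x,b\}$. Each $y$ in this sum satisfies $|y|\le2q$, so $\max\{z,b\}\le2q+|z-y|$. By monotonicity and (9),

$$\omega(\max\{z,b\})\le C(1+|z-y|)^M\omega(q).$$

Integrating in $z$ finishes the proof. □

**Theorem 4.** *Let $\omega$ be an unbounded weight, $\phi\in X_\omega$, and $\xi\in I$. Then $e_\xi\in W(\phi)$ if and only if $\xi\in\operatorname{sp}\phi$.*

*Proof.* If $\xi\notin\operatorname{sp}\phi$, choose $\zeta\in\mathscr D$ supported outside $\operatorname{sp}\phi$ with $\zeta(\xi)=1$. By (7) and (10), the functional $u\mapsto\langle\hat u,\zeta\rangle$ vanishes on $W(\phi)$ but not at $e_\xi$.

Now let $\xi\in\operatorname{sp}\phi$. The weight is nondecreasing and tends to infinity. Fix $\rho\in\mathscr D$ equal to $1$ on $[\xi/2,2\xi]$. For each integer $n>2/\xi$, choose $\zeta_n\in\mathscr D$ supported in $]\xi-1/n,\xi+1/n[$ with $\zeta_n\hat\phi\ne0$. Then $g_n=P_{\zeta_n}\phi$ is a nonzero element of $X_\omega$, and $P_\rho g_n=g_n$.

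Choose $a_n\in I$ at which $|g_n(z)|/\omega(\max\{z,n\})$ is at least half of its supremum, and put $b_n=\max\{a_n,n\}$. Then

$$|g_n(z)|\le2|g_n(a_n)|\,\frac{\omega(\max\{z,b_n\})}{\omega(b_n)}\qquad(z\in I).$$

Set $u_n=\tau_{a_n}g_n/g_n(a_n)$. By (12) and Lemma 2, $u_n\in W(\phi)$ and $P_\rho u_n=u_n$. Lemma 3 and (6) give, with $C$ independent of $n$,

$$|u_n(x)|\le C\ell(x)\Big(1+\frac{\omega(x)}{\omega(n)}\Big),\qquad\lim_{x\to0+}x^{-\kappa}u_n(x)=\frac1{c_\mu}.\tag{13}$$

In particular, $(u_n)$ is bounded in $X_\omega$. We have $x^{-\kappa}u_n(x)=\langle\hat u_n,t^\kappa\rho(t)E(xt)\rangle$, and the test function depends continuously on $x\in[0,\infty[$ in the topology of $\mathscr H_\mu$. By (10), the functions $x^{-\kappa}u_n$ are equicontinuous on compact subsets of $[0,\infty[$.

Passing to a subsequence, we may assume that they converge locally uniformly on $[0,\infty[$ to $x^{-\kappa}u$, with $u\in\mathscr C_\mu$. By (13), $u\ne0$ and $|u|\le C\ell$. For every $y>0$,

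$$\sup_{x\ge y}\frac{|u_n(x)-u(x)|}{\ell(x)\omega(x)}\le\frac{2C}{\omega(y)}+\frac C{\omega(n)}.$$

Since $\omega$ tends to infinity, $\|u_n-u\|_\omega\to0$. Hence $u\in W(\phi)$, $P_\rho u=u$, and, by (10), $\operatorname{sp}u\subset\{\xi\}$.

A distribution supported at a point is a finite combination of derivatives of the Dirac mass there. Therefore

$$u(x)=\langle\hat u,\rho e_x\rangle=\sum_{k=0}^m\alpha_kx^k\mathcal J_\mu^{(k)}(\xi x).$$

As $u$ is bounded, (3) forces $\alpha_k=0$ for $k\ge1$. Thus $u$ is a nonzero multiple of $e_\xi$. □

**Lemma 5.** *Let $\omega$ be a weight.*

(i) *The space $h_\mu(\mathscr D)$ is dense in $X_\omega^0$ if and only if $\int_1^\infty x^\kappa\omega(x)\,dx=\infty$.*

(ii) *If $\omega$ is unbounded and $\Xi$ is dense in $I$, then $\operatorname{span}\{e_\xi:\xi\in\Xi\}$ is dense in $X_\omega^0$.*

*Proof.* The space $\mathscr H_\mu$ is continuously embedded in $X_\omega^0$. It is dense there because it contains $x^\kappa q(x^2)$ for every $q\in C_c^\infty(\mathbb R)$.

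Let $\Lambda$ be a continuous functional on $X_\omega^0$ that annihilates $h_\mu(\mathscr D)$. By (8), its restriction to $\mathscr H_\mu$ is integration against some $p\in\pi_\mu$. Testing on $\mathscr D$ shows that $\int|p|\,\ell\,\omega\le\|\Lambda\|$. If the integral in (i) diverges, then $p=0$, so $\Lambda=0$. If it converges, $u\mapsto\int_0^\infty x^\kappa u$ is a nonzero continuous functional, and it annihilates $h_\mu(\mathscr D)$ by (8). This proves (i).

We have $|e_\xi|\le C\ell$, locally uniformly in $\xi\in I$. If $\omega$ is unbounded, $\xi\mapsto e_\xi$ is therefore continuous from $I$ into $X_\omega^0$. The closed span in (ii) then contains every $e_\xi$, and hence every $h_\mu\zeta=\int\zeta(\xi)e_\xi\,d\xi$ with $\zeta\in\mathscr D$. Now apply (i). □

**Theorem 6.** *Let $\omega$ be an unbounded weight, $\phi\in X_\omega$, and $R\subset I$. Then $\mathscr S_1(\phi;R)$ is $\omega$-universal if and only if $R\cdot\operatorname{sp}\phi$ is dense in $I$. In particular, $\mathscr S_1(\phi)$ is $\omega$-universal if and only if $\phi\notin\pi_\mu$.*

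*Proof.* Apply Theorem 4 to each $\lambda_r\phi$ with $r\in R$. The closure of $\mathscr S_1(\phi;R)$ then contains $e_\xi$ for every $\xi\in R\cdot\operatorname{sp}\phi$, and Lemma 5(ii) gives sufficiency.

If $R\cdot\operatorname{sp}\phi$ misses an open interval, take a nonzero $\zeta\in\mathscr D$ supported in that interval. The continuous functional $u\mapsto\langle\hat u,\zeta\rangle$ annihilates $\mathscr S_1(\phi;R)$ but not $X_\omega^0$. The last assertion follows from (8). □

When $\phi=o(\omega)$, one may average over dilations, and a more routine argument applies.

**Proposition 7.** *Let $\omega$ be a weight with $\int_1^\infty x^\kappa\omega(x)\,dx=\infty$. If $\phi\in X_\omega^0\setminus\pi_\mu$, then $\mathscr S_1(\phi)$ is $\omega$-universal.*

*Proof.* Let $V$ be the closed span of the functions $P_\zeta\lambda_r\phi$, with $\zeta\in\mathscr D$ and $r\in I$. By Lemma 2, $V$ lies in the closure of $\mathscr S_1(\phi)$. By (12), it is invariant under all $\lambda_r$ and $P_\theta$.

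By (8), there is $\zeta\in\mathscr D$ with $\langle\hat\phi,\zeta\rangle=1$. Choose $\chi\in\mathscr D$ with $\chi(1/t)=t$ on $\operatorname{supp}\zeta$. Lemma 2(ii) shows that $G=\int\chi(r)\lambda_rP_\zeta\phi\,dr$ belongs to $V$. Substituting $s=rt$ in (11), we find

$$G=h_\mu\psi,\qquad\psi(s)=\big\langle\hat\phi(t),\,\zeta(t)t^{-1}\chi(s/t)\big\rangle.$$

Here $\psi\in\mathscr D$ and $\psi(1)=1$. Consequently $V$ contains $h_\mu[\theta\,\psi(\cdot/r)]$ for all $\theta\in\mathscr D$ and $r\in I$. A partition of unity gives $h_\mu(\mathscr D)\subset V$, and Lemma 5(i) applies. □

## 3. Activation Functions That Are Not Universal

We construct an activation function whose behaviour at infinity controls the symbols of all its networks. Distinct smoothing factors must not be allowed to cancel or average each other out. We arrange this by planting every finite pattern of frequencies infinitely often. The building blocks are as follows.

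**Lemma 8.** *Fix $\xi\in I$ and $\chi\in\mathscr D$. For $L\ge1$ and $k\in\mathbb Z_+$, let*

$$B_{L,k}=(-\xi^{-2}S_\mu)^k[\chi(\cdot/L)e_\xi].$$

*This function is supported in $L\operatorname{supp}\chi$ and equals $e_\xi$ on every open interval where $\chi(\cdot/L)=1$. With $C$ independent of $L$,*

$$|B_{L,k}-\chi(\cdot/L)e_\xi|+|B'_{L,k}-\chi(\cdot/L)e'_\xi|\le C/L,\tag{14}$$

$$\int_0^\infty(t^{-2k}+t^{2k})\,|(h_\mu B_{L,k})(t)|\,dt\le C.\tag{15}$$

*Proof.* The first assertions follow from $S_\mu e_\xi=-\xi^2e_\xi$. Each derivative of $e_\xi$ and of $x^{-2}$ is bounded on $[\min\operatorname{supp}\chi,\infty[$. In the Leibniz expansion, every term in which a derivative falls on the cutoff is therefore bounded by $C/L$. This proves (14), from which

$$\|B_{L,k}\|_{L^2}\le CL^{1/2},\qquad\|B_{L,k+1}-B_{L,k}\|_{L^2}\le CL^{-1/2}.$$

Since $h_\mu B_{L,k}=(t/\xi)^{2k}h_\mu B_{L,0}$, Plancherel's theorem gives

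$$\big\|(1+L|t^2/\xi^2-1|)\,h_\mu B_{L,k}\big\|_{L^2}\le CL^{1/2}.$$

Also $\int_0^\infty(1+L|t^2/\xi^2-1|)^{-2}dt\le2\xi/L$. By the Cauchy–Schwarz inequality, $\|h_\mu B_{L,k}\|_{L^1}\le C$. Applying this bound with $0$ and $2k$ in place of $k$ yields (15). □

By (6), every $v\in\mathscr S_1(\phi)$ can be written, with distinct $r_1,\dots,r_n$, as

$$v=\sum_{i=1}^n\lambda_{r_i}\Big(\sum_jw_{ij}\tau_{a_{ij}}\phi\Big).\tag{16}$$

To such a representation we attach

$$m_i(t)=\sum_jw_{ij}a_{ij}^\kappa E(a_{ij}t),\qquad\|m_i\|_*=\sup_{t\in I}\frac{|m_i(t)|}{1+t}.$$

For $\phi$ of polynomial growth, the $i$th inner sum has transform $m_i\hat\phi$. In particular, it vanishes if $m_i=0$.

**Lemma 9.** *Let $\sigma$ be a weight, with exponent $M$ in (9), and let $\mathcal L\subset[1,\infty[$ be unbounded. There exist $c>0$ and a nonzero $\phi\in C^\infty(I)$, vanishing near the origin and satisfying $|\phi|+|\phi'|\le C\sigma$, such that every network (16) obeys*

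$$\limsup_{L\to\infty,\ L\in\mathcal L}\ \frac1{\sigma(L)}\sup_{L\le x\le2L}|v(x)|\ \ge\ c\sum_{i=1}^n\min\{r_i,1/r_i\}^M\|m_i\|_*.\tag{17}$$

*If $\sigma$ tends to zero, we may also require that $\hat\phi$ be a function $F$ with*

$$\int_0^\infty(t^{-2M}+t^{2M})|F(t)|\,dt\le1.\tag{18}$$

*Proof.* A *pattern* is a finite nonempty family $\Pi=(Q_i,\xi_i)_i$ of the following kind. The $\xi_i$ are positive algebraic numbers. The $Q_i=[s_i,s_i']$ are pairwise disjoint intervals with rational endpoints, and $0<s_i<s_i'\le2s_i$.

For each pattern fix cutoffs $\chi_i\in\mathscr D$ with $0\le\chi_i\le1$ and $\chi_i=1$ on $Q_i$. We take their supports pairwise disjoint, with $\operatorname{supp}\chi_i\subset[s_i/2,3s_i]$. Let $B^{(i)}_{L,M}$ be the block of Lemma 8 for $\xi_i$ and $\chi_i$, and put

$$\phi_{\Pi,L}=\sum_i\frac{\sigma(s_iL)}{1+\xi_i}\,B^{(i)}_{L,M}.$$

By (3), (9), and (14), there is a constant $C$ independent of $\Pi$ such that $|\phi_{\Pi,L}|+|\phi_{\Pi,L}'|\le C\sigma$ once $L$ is large enough in terms of $\Pi$. If $\sigma$ tends to zero, (15) shows that, for fixed $\Pi$,

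$$\int_0^\infty(t^{-2M}+t^{2M})|h_\mu\phi_{\Pi,L}|\,dt\longrightarrow0\qquad(L\to\infty).\tag{19}$$

List the countably many patterns as $\Pi_1,\Pi_2,\dots$, each occurring infinitely often. Choose an increasing sequence $L_k\to\infty$ in $\mathcal L$ so that the above bound holds for $\phi_{\Pi_k,L_k}$. We also require the sets $L_k\operatorname{supp}\chi_i$ belonging to $\Pi_k$ to lie to the right of $k$ and of all the sets used earlier. If $\sigma$ tends to zero, we further make the integral in (19) at most $2^{-k}$.

Set $\phi=\sum_k\phi_{\Pi_k,L_k}$. This series converges weakly in $\mathscr H'_\mu$, so $\phi$ has all the stated properties except possibly (17).

To prove (17), discard the indices with $m_i=0$; if none remains, there is nothing to prove. For each remaining $i$, the set where $|m_i(t)|/(1+t)>\|m_i\|_*/2$ is open and nonempty. The algebraic numbers in any open interval span an infinite-dimensional vector space over $\mathbb Q$. We can therefore choose algebraic numbers $\xi_i$ in these sets, one after another, so that the numbers $r_i\xi_i$ are linearly independent over $\mathbb Q$.

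Complete them to a pattern $\Pi=(Q_i,\xi_i)_i$ with $r_i$ in the interior of $Q_i$. Choose $\delta\in]0,1[$ so that $(1+\delta)r_i$ also lies in the interior of $Q_i$ for every $i$.

Let $L=L_k$, where $\Pi_k=\Pi$ and $k$ is large, and let $L\le x\le(1+\delta)L$. Each interval $[r_ix-a_{ij},r_ix+a_{ij}]$ then lies in the interior of $LQ_i$. There $\phi$ coincides with $\sigma(s_iL)(1+\xi_i)^{-1}e_{\xi_i}$. By (4) and (6), we have the exact identity

$$v(x)=\sum_i\sigma(s_iL)\,\frac{m_i(\xi_i)}{1+\xi_i}\,\mathcal J_\mu(r_i\xi_ix).$$

By Kronecker's theorem, every sufficiently long interval contains a point $x$ at which

$$\operatorname{sgn}(m_i(\xi_i))\cos(r_i\xi_ix-\vartheta)\ge3/4\quad\text{for all }i.$$

For large $k$ we find such a point in $[L,(1+\delta)L]$. At that point, (3) gives $\operatorname{sgn}(m_i(\xi_i))\mathcal J_\mu(r_i\xi_ix)\ge1/2$ for all $i$. Hence

$$v(x)\ge\frac14\sum_i\sigma(s_iL)\|m_i\|_*.$$

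Finally, $r_i/2\le s_i\le r_i$, so (9) yields $\sigma(s_iL)\ge c\min\{r_i,1/r_i\}^M\sigma(L)$, with $c$ depending only on $\sigma$. Since $\Pi$ occurs infinitely often, (17) follows. □

**Theorem 10.** *Let $\sigma$ and $\omega$ be weights. In each of the following cases there is a smooth $\phi\in X_\sigma\setminus\pi_\mu$, with $\phi'=O(\sigma)$, that has the stated property.*

(i) *If $\sigma\ne O(\omega)$, then $\|v\|_\omega=\infty$ for every nonzero $v\in\mathscr S_1(\phi)$.*

(ii) *If $\omega$ is bounded and $\sigma\ne o(\omega)$, then $\inf_{v\in\mathscr S_1(\phi)}\|u-v\|_\omega>0$ for every nonzero $u\in X_\omega^0$.*

*Proof.* The function in Lemma 9 is nonzero and vanishes near the origin, so it is not in $\pi_\mu$.

For (i), take as $\mathcal L$ a sequence tending to infinity along which $\sigma/\omega\to\infty$. If $v\ne0$, the right side of (17) is positive. Since $\omega(x)\le C\omega(L)$ on $[L,2L]$, it follows that $\|v\|_\omega=\infty$.

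For (ii), part (i) allows us to assume $\sigma=O(\omega)$. Write $[v]=\limsup_{x\to\infty}|v(x)|/\omega(x)$. We shall find $\phi$ such that, for each $\zeta\in\mathscr D$,

$$|\langle\hat v,\zeta\rangle|\le C_\zeta[v]\qquad(v\in\mathscr S_1(\phi)).\tag{20}$$

This suffices. Indeed, a nonzero $u\in X_\omega^0$ is bounded, so it is not in $\pi_\mu$. By (8), $\langle\hat u,\zeta\rangle=1$ for some $\zeta\in\mathscr D$. Since $[v]=[v-u]\le\|v-u\|_\omega$, estimates (10) and (20) give

$$1\le|\langle\hat v,\zeta\rangle|+|\langle\hat u-\hat v,\zeta\rangle|\le C\|u-v\|_\omega,$$

with $C$ independent of $v$.

Suppose first that $\omega$ tends to zero, so that $\sigma$ does too. Take an unbounded set $\mathcal L$ on which $\sigma/\omega$ is bounded away from zero, and let $\phi$ satisfy (17) and (18). By (7),

$$\langle\hat v,\zeta\rangle=\sum_i\int_0^\infty m_i(t)F(t)\zeta(r_it)\,dt.$$

Where $\zeta(r_it)\ne0$, the variable $t$ is comparable to $1/r_i$, with constants depending only on $\zeta$. As $M\ge1$, on that set we have

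$$1+t\le C_\zeta\min\{r_i,1/r_i\}^M(t^{-2M}+t^{2M}).$$

Now (18) and (17) give

$$|\langle\hat v,\zeta\rangle|\le C_\zeta\sum_i\min\{r_i,1/r_i\}^M\|m_i\|_*\le C'_\zeta[v].$$

Suppose next that $\omega$ has a positive limit. Then the monotone function $\sigma$ is bounded away from zero, and we take $\phi=e_1$. By (6), every network has the form $v=\sum_iw_ie_{r_i}$. Put $q(x)=\sum_iw_i\cos(r_ix-\vartheta)$. By (3) and almost periodicity, $\sup_{\mathbb R}|q|\le C[v]$.

Let $k$ be the real Schwartz function whose transform $\int_{\mathbb R}k(x)e^{itx}dx$ equals $e^{i\vartheta}\zeta(t)$ for $t>0$ and $e^{-i\vartheta}\zeta(-t)$ for $t<0$. Then

$$\langle\hat v,\zeta\rangle=\sum_iw_i\zeta(r_i)=\int_{\mathbb R}q(x)k(x)\,dx,$$

and (20) follows again. □

## 4. The Range of the Nonpolynomiality Criterion

**Theorem 11.** *Let $\mu>-1/2$, and let $\sigma,\omega$ be weights. The family $\mathscr S_1(\phi)$ is $\omega$-universal for every $\phi\in X_\sigma\setminus\pi_\mu$ if and only if one of the following holds:*

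(a) *$\omega$ is unbounded and $\sigma=O(\omega)$;*

(b) *$\omega$ is bounded, $\sigma=o(\omega)$, and $\int_1^\infty x^{\mu+1/2}\omega(x)\,dx=\infty$.*

*Proof.* Sufficiency follows from Theorem 6 in case (a) and from Proposition 7 in case (b).

For necessity, Theorem 10(i) forces $\sigma=O(\omega)$. If $\omega$ is bounded, Theorem 10(ii) forces $\sigma=o(\omega)$. Finally, take a nonzero $\phi\in h_\mu(\mathscr D)$. It belongs to $X_\sigma\setminus\pi_\mu$, and $\mathscr S_1(\phi)\subset h_\mu(\mathscr D)$ by (7). Lemma 5(i) therefore forces the integral to diverge. □

The weight $\max\{1,x^\kappa\}$ is unbounded because $\mu>-1/2$. Theorem 6 thus gives the case $c=\infty$ of [4, Theorem 9].

**Corollary 12.** *Let $\phi\in\mathscr C_\mu$ with $x^{-\mu-1/2}\phi(x)$ bounded. The following are equivalent:*

(i) *every $u\in\mathscr C_\mu$ with $u=o(x^{\mu+1/2})$ is a limit of elements of $\mathscr S_1(\phi)$ for the norm $\sup_{x\in I}|x^{-\mu-1/2}u(x)|$;*

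(ii) *$x^{-\mu-1/2}\phi(x)$ is not constant.*

We turn to the networks (1). For $\beta\in\mathbb R$, put

$$\|U\|_{(\beta)}=\sup_{x\in\mathbb R^d}(1+\|x\|)^{-\beta}|U(x)|.$$

Let $Y_\beta$ be the space of continuous functions $U=o(\|x\|^\beta)$ on $\mathbb R^d$. Let $\mathscr G_\beta$ be the class of those $g$ for which $(1+t)^{-\beta}g(t)$ is bounded and uniformly continuous on $[0,\infty[$.

**Theorem 13.** *Let $d\ge2$.*

(i) *If $\beta>-(d-1)/2$ and $g\in\mathscr G_\beta$ is not an even polynomial, then the $\|\cdot\|_{(\beta)}$-closure of $\mathscr N(g)$ contains $Y_\beta$.*

(ii) *If $\beta\le-(d-1)/2$, there is a $g\in\mathscr G_\beta$, not an even polynomial, for which this closure meets $Y_\beta$ only in $0$.*

*In particular, if $g$ is bounded, uniformly continuous, and nonconstant, then the uniform closure of $\mathscr N(g)$ contains $C_0(\mathbb R^d)$.*

*Proof.* Take $\mu=d/2-1$, so that $\kappa=(d-1)/2$. Put $\omega(x)=(1+x)^{\beta+\kappa}$ and $\phi=x^\kappa g$. The map $u\mapsto\|x\|^{-\kappa}u(\|x\|)$ identifies $X^0_\omega$ with the radial part of $Y_\beta$, and it makes $\|\cdot\|_\omega$ equivalent to $\|\cdot\|_{(\beta)}$. By (5), the mean of $g(r\|x-z\|)$ over $\|z\|=a$ is $(T_a\lambda_rg)(\|x\|)$. Under the identification, this is a positive multiple of $\tau_a\lambda_r\phi$.

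For $g\in\mathscr G_\beta$, the map $z\mapsto g(r\|\cdot-z\|)$ is continuous for $\|\cdot\|_{(\beta)}$. Hence these means belong to the closure $Z$ of $\mathscr N(g)$. Also, $Z$ is invariant under Euclidean translations.

In case (i), $\omega$ is unbounded. By Theorem 6, $Z$ contains every radial function in $C_c(\mathbb R^d)$, and hence all their translates. Convolution with a radial approximate identity, followed by passage to Riemann sums, shows that these translates span a dense subspace of $Y_\beta$.

In case (ii), take $\phi$ from Theorem 10(ii) with $\sigma=\omega$. Since $\phi$ and $\phi'$ are $O(\omega)$, the function $g=x^{-\kappa}\phi$ belongs to $\mathscr G_\beta$. Let $U\in Z\cap Y_\beta$. By continuity in $z$, it is a limit of networks none of whose centroids is the origin.

Averaging over spheres about the origin is a contraction for $\|\cdot\|_{(\beta)}$, and it sends these networks to elements of $\mathscr S_1(\phi)$. By Theorem 10(ii), all spherical means of $U$ about the origin vanish, so $U(0)=0$. The same argument applies to every translate of $U$. Hence $U=0$. □

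**Remark 14.** Corollary 12 needs no uniform continuity, but Theorem 13 does. Take $g(t)=\cos(e^{t^2})$ and $N(x)=\sum_iw_ig(r_i\|x-z_i\|)$, with distinct pairs $(r_i,z_i)$. Choose a unit vector $\theta$ such that $\theta\cdot z_i\ne\theta\cdot z_j$ whenever $z_i\ne z_j$. After reordering, the phases $\psi_i(s)=\exp(r_i^2\|s\theta-z_i\|^2)$ satisfy $\psi_{i+1}'/\psi_i'\to\infty$.

Given $\varepsilon\in]0,1[$, choose a distant interval on which $\psi_1$ sweeps through $[k\pi-\varepsilon,k\pi+\varepsilon]$, where $(-1)^kw_1\ge0$. On that interval $\psi_2$ increases by more than $4\pi$, so a subinterval has the same property for $\psi_2$ and $w_2$. Continuing in this way, we obtain

$$\limsup_{\|x\|\to\infty}|N(x)|\ge\sum_i|w_i|\ge\sup|N|.$$

For $U\in C_0(\mathbb R^d)$ this gives $\sup|N|\le\sup|U-N|$, whence $\sup|U-N|\ge\frac12\sup|U|$.

## 5. Final Remarks

(i) Consider the norms $\sup_{x\in I}(1+x)^\gamma|x^{-\mu-1/2}u(x)|$. By Theorem 11, nonpolynomiality suffices for all activation functions of finite norm exactly when $\gamma<\mu+1/2$. Raising the order thus enlarges the range of norms in which the criterion holds. This is one precise benefit of tuning $\mu$, a possibility raised at the end of [4].

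(ii) The approximation in Theorem 6 does not come from exact cancellation at infinity. If $\omega$ is unbounded, Lemma 9 with $\sigma=\omega$ gives a $\phi$ for which no nonzero network belongs to $X_\omega^0$. The closure of these networks nevertheless contains all of $X_\omega^0$. The target space cannot be enlarged in general, since $\mathscr S_1(\phi)\subset X^0_\omega$ whenever $\phi\in X^0_\omega$.

(iii) The proof of Theorem 4 uses compactness. It gives no bound for the number of nodes or for the size of the centroids. Weights that fail the monotonicity or doubling conditions of Definition 1 are not treated here.

## References

[1] J. Park and I. W. Sandberg, "Universal approximation using radial-basis-function networks," *Neural Computation*, vol. 3, no. 2, pp. 246–257, 1991.

[2] T. Chen and H. Chen, "Approximation capability to functions of several variables, nonlinear functionals, and operators by radial basis function neural networks," *IEEE Transactions on Neural Networks*, vol. 6, no. 4, pp. 904–910, 1995.

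[3] A. Pinkus, "TDI-subspaces of $C(\mathbb R^d)$ and some density problems from neural networks," *Journal of Approximation Theory*, vol. 85, pp. 269–287, 1996.

[4] I. Marrero, "The role of nonpolynomiality in uniform approximation by RBF networks of Hankel translates," *Journal of Function Spaces*, vol. 2019, Article ID 1845491, 10 pages, 2019.

[5] H. G. Feichtinger and A. Gumber, "Completeness of shifted dilates in invariant Banach spaces of tempered distributions," arXiv:2008.06119, 2020.

[6] C. Cuchiero, P. Schmocker, and J. Teichmann, "Global universal approximation of functional input maps on weighted spaces," arXiv:2306.03303, 2023.

[7] A. Neufeld and P. Schmocker, "Universal approximation results for neural networks with non-polynomial activation function over non-compact domains," arXiv:2410.14759, 2024.

[8] T. D. H. van Nuland, "Noncompact uniform universal approximation," *Neural Networks*, vol. 173, Article ID 106181, 2024.

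[9] A. H. Zemanian, *Generalized Integral Transformations*, Interscience Publishers, 1968.

[10] I. Marrero and J. J. Betancor, "Hankel convolution of generalized functions," *Rendiconti di Matematica e delle sue Applicazioni, Serie VII*, vol. 15, no. 3, pp. 351–380, 1995.

[11] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, Cambridge University Press, 2nd edition, 1944.

[12] C. Arteaga and I. Marrero, "Universal approximation by radial basis function networks of Delsarte translates," *Neural Networks*, vol. 46, pp. 299–305, 2013.

[13] C. Arteaga and I. Marrero, "Wiener's tauberian theorems for the Fourier-Bessel transformation and uniform approximation by RBF networks of Delsarte translates," *Journal of Mathematical Analysis and Applications*, vol. 431, no. 1, pp. 482–493, 2015.

[14] A. Beurling, "Un théorème sur les fonctions bornées et uniformément continues sur l'axe réel," *Acta Mathematica*, vol. 77, pp. 127–136, 1945.

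[15] P. Koosis, "On the spectral analysis of bounded functions," *Pacific Journal of Mathematics*, vol. 16, no. 1, pp. 121–128, 1966.

[16] Y. Domar, "Some results on narrow spectral analysis," *Mathematica Scandinavica*, vol. 20, pp. 5–18, 1967.

[17] I. G. Craw and N. J. Young, "Regularity of multiplications in weighted group and semigroup algebras," *Quarterly Journal of Mathematics*, vol. 25, pp. 351–358, 1974.
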